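\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bg}{\mathbf g}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\ }

\title{Large deviations of random linear programs and the two speeds of\\ mean widths of random polyhedrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\medskip

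Let $A\in\R^{m\times n}$ have iid standard normal entries, with $m/n\to\alpha>1$. Stojnic determined the point $z_*$ at which the maximum $Z$ of a unit linear objective over $\{x\,|\,Ax\le\ba\}$ concentrates, and with it the typical mean width $2w$ of this polyhedron. We determine how unlikely the other values are. For $Z$ we obtain the exact exponents of both tails at every positive level. The speed is always $n$. The mean width behaves differently. For positive $\ba$ there is an explicit second threshold $z_0<z_*$ such that
\[
e^{-Cn^2}\le \PP(w<z)\le e^{-cn^2}\qquad\text{for } 0<z<z_0,
\]
while at every level $z>z_0$ both tails have finite exponents at speed $n$, which we compute exactly. For example, for $\ba=\one$ and $\alpha>2$,
\[
\frac1{z_0^2}=\frac1{z_*^2}+\frac1\alpha .
\]
The main step is a formula of TAP type. It expresses the mean width through one optimization over the polyhedron, and it fails only with superexponentially small probability.

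\bigskip\noindent{\bf Index Terms: Random linear programs; Mean width; Large deviations; Conic intrinsic volumes}.

\section{Introduction}

A matrix $A\in\R^{m\times n}$ and a vector $\ba\in\R^m$ define a family of linear programs, one for each cost vector $\bc\in\R^n$:
\begin{equation}\label{eq:lp}
h(\bc)=\sup_{x\in\cP}\bc^Tx,\qquad \cP=\{x\in\R^n\,|\,Ax\le\ba\}.
\end{equation}
The average of $2h$ over the unit sphere is the mean width of $\cP$. When $A$ is Gaussian and large, a single objective and the average of all objectives typically agree. We show that they differ sharply on rare events, and we compute the probabilities of those events.

\subsection{Relevant prior work}

Our starting point is Theorem 2 of Stojnic \cite{Sto24}. It uses random duality theory, which rests on Gordon's inequality \cite{Gor88}, to identify the limit in probability of the objective when $m/n\to\alpha$. It gives no rate. For $m/n\to\infty$, Bakhshi, Ostrowski and Tikhomirov \cite{BOT} found the asymptotics of the objective and of the mean width for subgaussian entries. Abdalla, Vershynin and Zou \cite{AVZ} treated heavier tails by means of a restricted isometry argument, and proved a tail bound with unspecified constants in the exponent. Zhang and Li \cite{ZL} proved universality for a related family of linear programs. These works concern typical values.

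Exact probabilities are available from integral geometry. Wendel's formula \cite{Wen62} gives the probability that $\cP$ is bounded when $\ba=\one$. Kabluchko and Zaporozhets \cite{KZ} used the conic Crofton formula to express the probability that a Gaussian polytope contains a given point. By polarity this is closely related to the law of $h(\bc)$ for $\ba=\one$. Exponential asymptotics of conic quantities appear in \cite{GKT} for random cones and in \cite{Sto16} for $\ell_1$ recovery. Fu and Wang \cite{FW} study log-concavity of conic intrinsic volumes, and Sadok \cite{Sad} recovers Euclidean intrinsic volumes from their Laplace transform. Lemma \ref{lem:hit} below belongs to this circle of ideas, and we claim no novelty for it.

Two ideas come from spin glasses. Subag \cite{Sub} and Chen, Panchenko and Subag \cite{CPS} derive Thouless--Anderson--Palmer (TAP) formulas by fixing the barycenter of many replicas, after which the remaining free energy concentrates uniformly. Our treatment of the mean width follows this idea, with cost vectors in the role of replicas. Also, a change of speed in the lower tail is known for spherical ground states in an external field \cite{DZ15,HS}. We know of no earlier exact tail exponents for (\ref{eq:lp}) at finite levels, and of no earlier form of Theorems \ref{thm:tap} and \ref{thm:width}.

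\subsection{Our contribution}

We strengthen the concentration statement of \cite{Sto24} in three ways.
\begin{itemize}
\item Theorem \ref{thm:obj} gives the exact exponents of both tails of the objective at every level $z>0$. The entries of $\ba$ may have either sign. The formula of \cite{Sto24} is recovered as the level where the exponents change from zero to positive.
\item Theorem \ref{thm:tap} gives a formula for the mean width that stays valid on all events of exponentially small probability.
\item Theorem \ref{thm:width} locates the level $z_0$ where the speed for the mean width changes from $n$ to $n^2$. It gives exact exponents above $z_0$, and bounds of matching order below $z_0$.
\end{itemize}

\section{The problem setup}

The entries of $A$ are iid standard normal and $m/n\to\alpha\in(1,\infty)$. (For $m<n$ the program is almost surely unbounded.) The vector $\ba$ is deterministic. We always assume (A1), and in Section \ref{sec:width} also (A2).
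\begin{itemize}
\item[(A1)] There is a random variable $a$ with $\E a^2<\infty$ such that $\frac1m\sum_i f(a_i)\to\E f(a)$ for every continuous $f$ of at most quadratic growth.
\item[(A2)] There are constants $a_\pm$ with $0<a_-\le a_i\le a_+$.
\end{itemize}
Let $Z=h(e_1)$, with $\sup\emptyset=-\infty$. Every unit cost vector gives the same law. Let $w$ be the average of $h$ over the unit sphere, so that the mean width is $2w$. Let $G$ be a standard normal variable independent of $a$, with density $\varphi$ and distribution function $\Phi$. The typical value found in \cite{Sto24} is
\begin{equation}\label{eq:zstar}
z_*=\sup_{r>0}\ r\left(1-\alpha\,\E(G-a/r)_+^2\right)_+^{1/2}.
\end{equation}
That paper minimizes, and its computation gives $-z_*$. The minus sign in front of the root is missing from its final display. Our task is the following.
\[
\textbf{Goal:}\qquad\text{for } X\in\{Z,w\}\text{ and } z>0,\text{ find the asymptotics of }\ \log\PP(X\ge z)\ \text{ and }\ \log\PP(X<z).
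\]
The exponents will be expressed through two transforms of a function $\Lambda$ on $(-\infty,1)$:
\begin{equation}\label{eq:I}
I_+[\Lambda]=-\inf_{\theta\le0}\Big\{\Lambda(\theta)+\tfrac12\log(1-\theta)\Big\},\qquad
I_-[\Lambda]=-\inf_{0\le\theta<1}\Big\{\Lambda(\theta)+\tfrac12\log(1-\theta)\Big\}.
\end{equation}

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. On $\R^m$ we also use $\ip uv=u^Tv/n$ and $|u|_n=\|u\|/\sqrt n$. The vector $\bg\in\R^m$ is standard normal and independent of everything else. Positive constants $c,C$ do not depend on $n$, and $n$ is always large.

Besides Gaussian concentration and the Poincar\'e inequality, we use two elementary facts repeatedly.
\begin{itemize}
\item \emph{Minimax} \cite[Ch.~6]{AE}. Let $f(u,y)$ be convex and lower semicontinuous in $u$ on a closed convex subset of a Hilbert space, and concave in $y$ on a convex set. If some $f(\cdot,y_0)$ has bounded sublevel sets, then $\inf_u\sup_yf=\sup_y\inf_uf$.
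\item \emph{Dini's argument.} If continuous functions $f_k$ increase to $f$ and $f_1$ has compact sublevel sets, then $\min f_k\to\inf f$.
\end{itemize}

\section{Handling random linear programs via conic geometry}\label{sec:obj}

We say that a subspace $L$ \emph{hits} a cone $\cC$ if $L\cap\cC\ne\{0\}$. The argument has four steps.
\begin{center}
\fbox{\begin{tabular}{ll}
1) \emph{Writing the event as a subspace hitting a cone} & 2) \emph{Determining the random dual}\\
3) \emph{Computing its exponential moments} & 4) \emph{Checking their differentiability}
\end{tabular}}
\end{center}

\step{1) Conic characterization of the objective:} Write $A=[\bg',B]$, where $\bg'$ is the first column. Fix $z>0$ and define the polyhedral cone
\begin{equation}\label{eq:cone1}
\cC^Z_z=\{\tau\ba-t\bg'-b\ |\ 0\le\tau z\le t,\ b\in\R^m_+\}.
\end{equation}

\begin{lemma}[Conic representation]\label{lem:cone}
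(i) Let $\cC$ be a fixed closed convex cone with nonempty interior. Almost surely, if the range of a standard Gaussian matrix hits $\cC$, then it meets the interior of $\cC$.

(ii) Almost surely, $Z\ge z$ if and only if the range of $B$ hits $\cC^Z_z$.
\end{lemma}

\begin{proof}
(i) Fix an interior point $e$, an index $j$ and a sign $s$. Consider the matrices $B$ whose range misses the interior although $By\in\cC$ for some $y$ with $y_j=s$. If $B$ is such a matrix, then $B+ts\,ee_j^T$ is not, for any $t>0$. By Fubini's theorem these matrices form a null set.

(ii) If $Z\ge z$, then $By\le\ba-t\bg'$ for some $y$ and some $t\ge z$, so $By\in\cC^Z_z$. This is a hit unless $By=0$. In that case $\ba-t\bg'\ge0$. The number $z$ and the nonzero ratios $a_i/g_i'$ are almost surely distinct, so all these inequalities are strict for some $t\ge z$. Then $\cC^Z_z=\R^m$, which is hit. Conversely, a hit gives an interior point $By$ by (i). Subtracting a small multiple of $\ba-z\bg'$ leaves it in the cone, so $By$ has a representation (\ref{eq:cone1}) with $\tau>0$. Then $(t,y)/\tau\in\cP$ and $Z\ge z$.
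\end{proof}

\step{2) Determining the random dual:} The random dual of a hitting problem is the distance from $\bg$ to the cone. Its exponential moments determine both tails.

\begin{lemma}[Hitting exponents]\label{lem:hit}
Let $\cC_n\supset-\R^m_+$ be closed convex cones, possibly random, whose polars satisfy $\PP(\bg\in\cC_n^\circ)\ge e^{-Cn}$. Let $L_n$ be an independent uniform subspace of dimension $d\in\{n-1,n\}$. Suppose that
\[
\Lambda(\theta)=\lim_{n\to\infty}\frac1n\log\E\exp\Big(\frac\theta2\dist^2(\bg,\cC_n)\Big)
\]
exists for all $\theta<1$. Suppose also that $\Lambda$ is differentiable, or that the cones are deterministic. Then $I_\pm[\Lambda]$ are finite and
\[
-\tfrac1n\log\PP(L_n\text{ hits }\cC_n)\to I_+[\Lambda],\qquad
-\tfrac1n\log\PP(L_n\text{ does not hit }\cC_n)\to I_-[\Lambda].
\]
\end{lemma}

\begin{proof}
Let $v_k$ denote the conic intrinsic volumes, and define $V$ by $\PP(V=k)=\E v_{m-k}(\cC_n)$. The Steiner formula \cite{MT} says that $\dist^2(\bg,\cC_n)$ is distributed as a chi-square variable with $V$ degrees of freedom. The Crofton formula and the interlacing inequalities \cite[Section 5]{ALMT} give
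\[
\PP(V\le d-1)\le\PP(L_n\text{ hits }\cC_n)\le\PP(V\le d).
\]
(They are stated for cones that are not subspaces. For $\R^m$ the bounds are trivial.) The Steiner formula shows that $\frac1n\log\E e^{sV}\to\lambda(s)=\Lambda(1-e^{-2s})$ for all real $s$. Since $\PP(V=0)=\PP(\bg\in\cC_n)\ge2^{-m}$ and $\PP(V=m)=\PP(\bg\in\cC_n^\circ)$,
\begin{equation}\label{eq:coercive}
\lambda(s)\ge\max(0,\alpha s)-C.
\end{equation}
So the Legendre transform $\lambda^*$ is finite on $[0,\alpha]$ and continuous at $1$. If $\Lambda$ is differentiable, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives a large deviation principle for $V/n$ with rate $\lambda^*$. The two exponents are therefore $\sup_{s\le0}(s-\lambda(s))$ and $\sup_{s\ge0}(s-\lambda(s))$, which equal (\ref{eq:I}).

For deterministic cones differentiability is automatic. Indeed, $\|y\|^2=\dist^2(y,\cC_n)+\dist^2(y,\cC_n^\circ)$, so the potential $\frac12\|y\|^2-\frac\theta2\dist^2(y,\cC_n)$ is $\min(1,1-\theta)$-strongly convex. Apply the Poincar\'e inequality for this potential to $\dist^2$. For the prelimit functions it gives $0\le\Lambda_n''\le2\Lambda_n'/\min(1,1-\theta)$. Convergent convex functions have locally bounded derivatives. Hence the $\Lambda_n''$ are locally bounded, and $\Lambda$ is $C^1$.
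\end{proof}

\step{3) Handling the random dual:} Both random duals in this paper are optima, over a few parameters, of sums of independent terms. The next lemma is a version of Cram\'er's tilting argument for such quantities.

\begin{lemma}[Exponential moments of an optimum]\label{lem:laplace}
Let $q$ range over a compact set and $p$ over a closed convex set, both finite dimensional. Let $Y,Y_1,Y_2,\dots$ be iid standard normal vectors of fixed dimension. Let $\psi(q,p,a,y)$ be continuous and convex in $p$, with $|\psi|\le C(1+a^2+\|y\|^2)$ locally uniformly in $(q,p)$. Set
\[
\ell(q,p)=\E_a\log\E_Ye^{\psi(q,p,a,Y)},\qquad
\mathcal L_m=\frac1m\log\E\sup_q\inf_p\exp\sum_{i=1}^m\psi(q,p,a_i,Y_i).
\]
(i) If the range of $p$ is compact and $\psi\le C(1+a^2)+\theta_0\|y\|^2$ with $\theta_0<\frac12$, then $\mathcal L_m\to\max_q\min_p\ell$.

(ii) Suppose that there is no $q$, that $\psi\ge0$, and that $\psi\to\infty$ as $\|p\|\to\infty$ uniformly on a bounded product set of pairs $(a,y)$ of positive probability. Then $\liminf\mathcal L_m\ge\inf_p\ell$.
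\end{lemma}

\begin{proof}
For the upper bound in (i), choose for each $q$ a minimizer $p(q)$. Replace $\psi(\cdot,p(q),a,y)$ by its supremum over a small ball around $q$. By dominated convergence this raises $\ell(q,p(q))$ by an arbitrarily small amount. Finitely many balls cover the range of $q$. Independence and (A1) then give the bound.

For the lower bounds, fix $q$ and drop it from the notation. Let $\ell_K(p)=\E_a\log\E_Y[e^{\psi}1_{\|Y\|\le K}]$. For large $K$ this function is continuous with compact sublevel sets. Let $p_K$ be a minimizer. Let $Q_a$ be the probability measure with density proportional to $e^{\psi(p_K,a,y)}1_{\|y\|\le K}$ with respect to the law of $Y$. Put $\bar\psi(p)=\E_a\int\psi(p,a,y)\,dQ_a$. By convexity, for $0<t<1$,
\[
0\le\ell_K(p_K+t(p-p_K))-\ell_K(p_K)\le\E_a\log\int e^{t(\psi(p,a,y)-\psi(p_K,a,y))}\,dQ_a .
\]
Dividing by $t$ and letting $t\to0$ shows that $p_K$ also minimizes $\bar\psi$.

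Let $S(p)=\sum_i\psi(p,a_i,Y_i)$. Under $\bigotimes_iQ_{a_i}$ we have $S(p)/m\to\bar\psi(p)$ in probability. This follows from Chebyshev's inequality, since (A1) implies $\max_ia_i^2=o(m)$. The same argument applies to infima and suprema of $\psi$ over small balls, so the convergence is locally uniform. In case (ii), $\bar\psi$ is coercive, so convexity confines the minimizer of $S$ to a fixed ball with probability tending to one. In both cases $\inf_pS(p)\ge S(p_K)-o(m)$ with probability tending to one. Undoing the change of measure gives $\liminf\mathcal L_m\ge\min\ell_K$. Now let $K\to\infty$ and use Dini's argument.
\end{proof}

To apply the lemma, let $M(\beta,t)=\E\exp(\frac\beta2(G-t)_+^2)$. For $\beta<1$,
\begin{equation}\label{eq:M}
M(\beta,t)=\Phi(t)+\frac1{\sqrt{1-\beta}}\exp\Big(\frac{\beta t^2}{2(1-\beta)}\Big)\,\Phi\Big(\frac{-t}{\sqrt{1-\beta}}\Big).
\end{equation}
Also $M(1,t)=\Phi(t)+\varphi(t)/t$ for $t>0$, and $M=\infty$ in the remaining cases. Set
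\begin{equation}\label{eq:LZ}
N(\theta,\kappa)=\alpha\,\E\log M\Big(\frac\theta{1-\kappa^2z^2},\kappa a\Big),\qquad
\Lambda^Z_z(\theta)=\begin{cases}\sup_{0\le\kappa<1/z}N(\theta,\kappa),&\theta\le0,\\[2pt] \inf_{0\le\kappa<1/z}N(\theta,\kappa),&0\le\theta<1.\end{cases}
\end{equation}
The function $(y-\kappa a)_+^2/(1-\kappa^2z^2)$ is jointly convex in $(y,\kappa)$. Hence, for each $a$, the logarithm in (\ref{eq:LZ}) is convex in $\kappa$ when $\theta>0$. By Pr\'ekopa's theorem it is concave in $\kappa$ when $\theta<0$. For $\theta<0$ we extend $N$ continuously to $\kappa=1/z$ by $M(-\infty,t)=\Phi(t)$.

\begin{lemma}[Characterization of the random dual]\label{lem:LZ}
For the cones $\cC^Z_z$, the limit $\Lambda$ in Lemma \ref{lem:hit} exists and equals $\Lambda^Z_z$.
\end{lemma}

\begin{proof}
With $t=\tan\omega$, $0\le\omega<\pi/2$, and $\kappa=\tau\cos\omega$,
\[
\dist^2(\bg,\cC^Z_z)=\inf_{0\le\tau z\le t}\|(\bg+t\bg'-\tau\ba)_+\|^2
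=\inf_{0\le\kappa z\le\sin\omega}\frac{\|(\bg\cos\omega+\bg'\sin\omega-\kappa\ba)_+\|^2}{\cos^2\omega}.
\]
A fixed pair $(\omega,\kappa)$ has exponent $\alpha\E\log M(\theta/\cos^2\omega,\kappa a)$. The constraint reads $\cos^2\omega\le1-\kappa^2z^2$, and $M$ increases in $\beta$. So equality in the constraint is optimal for either sign of $\theta$, and it gives $N(\theta,\kappa)$.

Let $\theta<0$. Fixed parameters give the lower bound. For the upper bound, replace the denominator by $\cos^2\omega+1/k$ and allow $\omega=\pi/2$. Lemma \ref{lem:laplace}(i) with $q=(\omega,\kappa)$ gives the bound $\max_{\kappa}\alpha\E\log M(\theta/(1-\kappa^2z^2+1/k),\kappa a)$. Let $k\to\infty$ and use Dini's argument.

Let $\theta>0$. Lemma \ref{lem:laplace}(ii) with $p=(\tau,t)$ gives the lower bound. Its hypothesis holds because $y_1+ty_2-\tau a\ge t$ when $y_1\ge0$ and $y_2\ge1+|a|/z$. Each fixed $\kappa<\kappa_\theta=\sqrt{1-\theta}/z$ gives the upper bound $N(\theta,\kappa)$. This suffices, since $N(\theta,\cdot)$ is convex, finite at $0$, and infinite beyond $\kappa_\theta$.
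\end{proof}

\step{4) Checking differentiability:} The cones $\cC^Z_z$ are random, so Lemma \ref{lem:hit} requires one more fact.

\begin{lemma}[Differentiability]\label{lem:diff}
The function $\Lambda^Z_z$ is differentiable on $(-\infty,1)$. Its derivative at $0$ is $\min_{0\le\kappa<1/z}e(\kappa)$, where $e(\kappa)=\frac\alpha2\E(G-\kappa a)_+^2/(1-\kappa^2z^2)$.
\end{lemma}

\begin{proof}
The function $\Lambda=\Lambda^Z_z$ is convex by Lemma \ref{lem:LZ}. The derivative $\partial_\theta N$ exists and is jointly continuous where $\kappa<1/z$ and $\theta<1-\kappa^2z^2$.

Let $\theta<0$. For each $a$, the logarithm in (\ref{eq:LZ}) is concave and analytic in $\kappa$. Near $1/z$ it exceeds $\log\Phi(\kappa a)$ by at least a multiple of $\sqrt{1-\kappa z}$. So its slope at $1/z$ is $-\infty$. It is therefore not affine, and hence strictly concave. Both properties pass to $N(\theta,\cdot)$. The maximizer is thus unique and smaller than $1/z$, and the envelope theorem applies.

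Let $0<\theta<1$. By Fatou's lemma the infimum is attained at some $\kappa\le\kappa_\theta$. A convex function is differentiable at any point where a differentiable function touches it from above. If $\kappa<\kappa_\theta$, use $N(\cdot,\kappa)$. If $\kappa=\kappa_\theta$, then finiteness forces $a>0$ almost surely and $\E|\log a|<\infty$. In this case use $\theta'\mapsto\alpha\E\log M(1,\kappa_{\theta'}a)$. It is differentiable because $\log M(1,t)=\log(t\Phi(t)+\varphi(t))-\log t$.

Finally, $N(\theta,\kappa)/\theta$ increases to $e(\kappa)$ on $[0,1/z]$ as $\theta\uparrow0$, where $e(1/z)=\infty$. Dini's argument gives $\Lambda'(0-)=\min e$. Fixing $\kappa$ gives $\Lambda'(0+)\le\min e$, and convexity gives equality.
\end{proof}

\begin{theorem}[Tails of the optimal objective]\label{thm:obj}
Assume (A1) and $\alpha>1$. For every $z>0$, with $I_\pm$ as in (\ref{eq:I}) and $\Lambda_z^Z$ as in (\ref{eq:LZ}),
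\[
\lim_{n\to\infty}-\frac1n\log\PP(Z\ge z)=I_+[\Lambda^Z_z],\qquad
\lim_{n\to\infty}-\frac1n\log\PP(Z<z)=I_-[\Lambda^Z_z].
\]
Both limits are finite. The second is positive for $z<z_*$. If $\alpha>2$, the first is positive for $z>z_*$.
\end{theorem}

\begin{proof}
By (A1), with probability at least $e^{-Cn}$ we have $\bg\ge0$ and $g_i'\ge|a_i|/z$ for all $i$. Then $\cC^Z_z=-\R^m_+$ and $\bg$ lies in its polar. The limits now follow from Lemmas \ref{lem:cone}, \ref{lem:hit}, \ref{lem:LZ} and \ref{lem:diff}.

The expression in braces in (\ref{eq:I}) vanishes at $\theta=0$, and its derivative there is $\min e-\frac12$. For $\kappa=1/r$, the difference $e(\kappa)-\frac12$ has the sign of $z^2-r^2(1-\alpha\E(G-a/r)_+^2)$. Also $e(0)=\alpha/4$. Comparison with (\ref{eq:zstar}) gives the positivity claims.
\end{proof}

Far in the lower tail the exponent has a closed form.

\begin{corollary}[Small objectives]\label{cor:small}
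Let $\ba=\one$ and $C_\alpha=\min_{\kappa>0}\kappa^{1-\alpha}(\kappa\Phi(\kappa)+\varphi(\kappa))^\alpha$. For every sufficiently small $z>0$, we have $\PP(Z<z)=(C_\alpha z)^{n+o(n)}$.
\end{corollary}

\begin{proof}
Put $\beta=\theta/(1-\kappa^2z^2)$. Then $-I_-$ is the infimum of $\frac12\log(1-\beta+\beta\kappa^2z^2)+\alpha\log M(\beta,\kappa)$ over $0\le\beta\le1$ and $0\le\kappa<1/z$, with $(\beta,\kappa)\ne(1,0)$. The best choice with $\beta=1$ gives $\log(C_\alpha z)$. Consider any pair that does at least as well. Since $M\ge1$, we have $1-\beta+\beta\kappa^2z^2\le Cz^2$, so $1-\beta\le Cz^2$ and $\kappa\le C$. With $s=\sqrt{1-\beta}+\kappa$, we have $M\ge c/s$, by integrating over $\kappa\le G\le\kappa+1/s$. The value is therefore at least $\log z-(\alpha-1)\log s-C$, which forces $\kappa\ge c$. For such $\kappa$, the derivative $\partial_\beta\log M$ is bounded. The first term has derivative at most $-c/z^2$ on $[\beta,1]$. So $\beta=1$ is optimal.
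\end{proof}

\section{Handling the mean width}\label{sec:width}

From now on (A2) holds, and $\bc\sim\mathcal N(0,I_n/n)$ is independent of $A$. Then $\E_\bc h=w\,\E\|\bc\|$ and $1-o(1)\le\E\|\bc\|\le1$. If $w<\infty$, then $\cP$ is bounded. With $R=\max_{\cP}\|x\|$ we then have $\E_\bc h\ge R/\sqrt{2\pi n}$ and $\Var_\bc h\le R^2/n$. Hence
\begin{equation}\label{eq:second}
\E_\bc h^2\le(1+2\pi)w^2 .
\end{equation}

The results involve the scalar function
\[
D(\beta)=\min\{\E Y^2\ |\ \E Y=0,\ Y\ge G-\beta\},\qquad\beta\ge0 .
\]
For $\beta>0$ choose $t$ with $\E\max(G,t)=\beta$. Then $Y=\max(G,t)-\beta$ is optimal, because every competitor $Y'$ satisfies $\E Y(Y'-Y)=\E(G-t)_+(Y'-Y)\ge0$. Thus
\begin{equation}\label{eq:D}
D\big(\E\max(G,t)\big)=\Var\max(G,t).
\end{equation}
The function $D$ is continuous and convex, and decreases from $D(0)=1$ to $0$. For $b\in\R^m_+$ define
\begin{equation}\label{eq:Theta}
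\Theta(b)=\sup_{r>0}\ r\Big(1-\frac1n\sum_{i=1}^mD(b_i/r)\Big)_+^{1/2},
\end{equation}
and set
\begin{equation}\label{eq:z0}
\hat w=\sup_{x\in\cP}\Theta(\ba-Ax),\qquad z_0=\sup_{r>0}\ r\big(1-\alpha\,\E D(a/r)\big)_+^{1/2}.
\end{equation}
The function $\Theta$ is nondecreasing in each coordinate and positively homogeneous. Jensen's inequality gives $\frac1n\sum_iD(b_i/r)\ge\frac mnD(|b|_n/r)$. Since $\alpha>1$, only values $r\le C|b|_n$ contribute to (\ref{eq:Theta}). It follows that $\Theta(\ba)\to z_0\in(0,\infty)$. The supremum defining $z_0$ is attained, and $D(\beta)>\E(G-\beta)_+^2$. Hence $z_0<z_*$.

\step{1) Splitting off the average optimizer:} Fix $\epsilon,\delta>0$. For $b\in\R^m$, regularize the program as
\begin{align}
H_b(\bc)&=\max_x\Big\{\bc^Tx-\frac\epsilon2\|x\|^2-\frac1{2\delta}|(Ax-b)_+|_n^2\Big\}\nonumber\\
&=\min_{u\ge0}\Big\{\ip bu+\frac\delta2|u|_n^2+\frac1{2\epsilon}\|\bc-A^Tu/n\|^2\Big\}.\label{eq:H}
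\end{align}
The optimizers satisfy $x=(\bc-A^Tu/n)/\epsilon$. By strong concavity, $x$ is a $1/\epsilon$-Lipschitz function of $\bc$, whatever $A$ is. Now let $u=u(\bc)\ge0$ range over square integrable functions, and define the \emph{centered problem}
\begin{align}
T_A(b)&=\min_{u(\cdot)\ge0}\E_\bc\Big[\ip bu+\frac\delta2|u|_n^2+\frac1{2\epsilon}\|\bc-A^T(u-\E_\bc u)/n\|^2\Big]\nonumber\\
&=\min_{v\in\R^m}\E_\bc H_b(\bc+A^Tv/n).\label{eq:T}
\end{align}
The two expressions agree because, for given $u$, an optimal $v$ is $\E_\bc u$. Clearly $-|b|_n^2/(2\delta)\le T_A(b)\le1/(2\epsilon)$.

\begin{lemma}[Algebraic representation]\label{lem:split}
For every $A$,
\begin{equation}\label{eq:split}
\E_\bc H_\ba(\bc)=\max_{x\in\R^n}\Big\{T_A(\ba-Ax)-\frac\epsilon2\|x\|^2\Big\}.
\end{equation}
Let $u$ be the minimizer in (\ref{eq:T}) and $v_A=\E_\bc u$. Let $x(\bc)$ be the maximizer for $H_b(\bc+A^Tv_A/n)$. Then $x(\bc)$ is centered and $1/\epsilon$-Lipschitz, and for every matrix $\Delta$ with $n$ columns,
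\begin{equation}\label{eq:cov}
\E_\bc\|\Delta x(\bc)\|^2\le\|\Delta\|_F^2/(n\epsilon^2).
\end{equation}
\end{lemma}

\begin{proof}
Write $\bar u=\E_\bc u$. Since $\bc$ is centered,
\[
\E_\bc\|\bc-A^Tu/n\|^2=\E_\bc\|\bc-A^T(u-\bar u)/n\|^2+\|A^T\bar u/n\|^2.
\]
Also $\frac1{2\epsilon}\|A^T\bar u/n\|^2=\max_x\{-\ip{Ax}{\bar u}-\frac\epsilon2\|x\|^2\}$. Minimax gives (\ref{eq:split}). The pair $(u,v_A)$ is jointly optimal in (\ref{eq:T}), so $x(\bc)=(\bc-A^T(u-v_A)/n)/\epsilon$. This is centered. The Poincar\'e inequality, applied to each coordinate of $\Delta x(\bc)$, gives (\ref{eq:cov}).
\end{proof}

\step{2) Determining the random dual of the centered problem:} Call $(\zeta,r,Y)$ \emph{admissible} if $\zeta\ge0$, $Y=Y(\bg)$ is a centered random vector in $\R^m$, and $(\zeta^2+\E|Y|_n^2)^{1/2}\le r$. By the definition of $D$, for $b\ge0$,
\begin{equation}\label{eq:Theta2}
\Theta(b)=\sup\{\zeta\ |\ (\zeta,r,Y)\text{ admissible},\ r\bg-Y\le b\}.
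\end{equation}
Taking expectations shows that the constraint in (\ref{eq:Theta2}) itself forces $b\ge0$. The regularized version, defined for all $b\in\R^m$, is
\begin{equation}\label{eq:Thetareg}
\Theta_{\epsilon,\delta}(b)=\sup_{(\zeta,r,Y)\text{ admissible}}\Big\{\zeta-\frac\epsilon2r^2-\frac1{2\delta}\E|(r\bg-Y-b)_+|_n^2\Big\}.
\end{equation}
Since only $r\le C|b|_n$ contributes to $\Theta$,
\begin{equation}\label{eq:Thetalow}
\Theta_{\epsilon,\delta}(b)\ge\Theta(b)-C\epsilon|b|_n^2\qquad(b\ge0),
\end{equation}
where $C$ depends only on $\alpha$.

We use the convex Gaussian min-max theorem \cite[Theorem 3]{TOH}. Let $x,y$ range over compact convex sets, let $\psi$ be continuous and convex-concave, and let $\bg,\mathbf h$ be independent standard normal vectors. Set
\[
F=\min_x\max_y\{y^TAx+\psi(x,y)\},\qquad F'=\min_x\max_y\{\|x\|\bg^Ty+\|y\|\mathbf h^Tx+\psi(x,y)\}.
\]
Then $\PP(|F-\mu|>t)\le2\PP(|F'-\mu|\ge t)$ for all $\mu\in\R$ and $t>0$.

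\begin{lemma}[Concentration at speed $n^2$]\label{lem:conc}
For fixed $\epsilon,\delta,K,\eta>0$,
\[
\PP\Big(\sup_{|b|_n\le K}|T_A(b)-\Theta_{\epsilon,\delta}(b)|>\eta\Big)\le e^{-cn^2}.
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\epsilon,\delta,K$.

\emph{Concentration.} Comparison with $u=0$ shows that the minimizer in (\ref{eq:T}) has $\E_\bc|u|_n^2\le C$. In particular $T_A$ is $C$-Lipschitz in $b$ on the ball. Using the same $u$ for $A+\Delta$, and then (\ref{eq:cov}), gives
\begin{align*}
T_{A+\Delta}(b)-T_A(b)&\le-\E_\bc\ip{u-v_A}{\Delta x(\bc)}+\frac1{2\epsilon n^2}\E_\bc\|\Delta^T(u-v_A)\|^2\\
&\le\frac Cn\big(\|\Delta\|_F+\|\Delta\|_F^2\big).
\end{align*}
Subdividing a segment removes the quadratic term. So $A\mapsto T_A(b)$ is $C/n$-Lipschitz in the Frobenius norm, and it concentrates at speed $n^2$. The ball has a net of any fixed mesh with $e^{O(n)}$ points. A union bound proves the lemma with $\bar T=\E_AT_A$ in place of $\Theta_{\epsilon,\delta}$. It remains to compute $\bar T(b)$ along an arbitrary sequence with $|b|_n\le K$.

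\emph{Reduction to one cost vector.} For $e\in\R^m$, strong convexity in $u$ gives
\[
\ip e{v_A}-\frac1{2\delta}|e|_n^2\le T_A(b+e)-T_A(b)\le\ip e{v_A}.
\]
Let $\bar v=\E_Av_A$. Average the right inequality over $A$, subtract it from the left one, and take $e=\delta(v_A-\bar v)$. We get $\frac\delta2|v_A-\bar v|_n^2\le2\sup|T_A-\bar T|$, with the supremum over a larger fixed ball. Hence the bounded variable $|v_A-\bar v|_n$ tends to $0$ in probability. Using $u$ in (\ref{eq:H}) gives
\[
\E_\bc H_b(\bc+A^T\bar v/n)\le T_A(b)+\frac{\|A\|^2}{2\epsilon n}|v_A-\bar v|_n^2 .
\]
Together with (\ref{eq:T}) this shows that, for any large fixed $K'$,
\begin{equation}\label{eq:onecost}
\bar T(b)=\min_{|v|_n\le K'}\E_{A,\bc}H_b(\bc+A^Tv/n)+o(1),
\end{equation}
where $v$ is now deterministic.

\emph{Gaussian comparison.} Fix a sequence with $|v|_n\le K'$. We have
\[
H_b(\bc+A^Tv/n)=\max_x\min_{u\ge0}\Big\{\bc^Tx-\ip{u-v}{Ax}+\ip bu+\frac\delta2|u|_n^2-\frac\epsilon2\|x\|^2\Big\}.
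\]
This lies between $-C$ and $\|\bc+A^Tv/n\|^2/(2\epsilon)$, so it is uniformly integrable. With probability tending to one, the saddle point satisfies $\|x\|\le R$ and $|u|_n\le R'$, for large fixed $R$ and $R'$. Impose these bounds and apply the min-max theorem conditionally on $\bc$. The first two terms are replaced by
\[
(\bc+|u-v|_n\bc')^Tx-\|x\|\ip\bg{u-v},
\]
where $\bc'$ is an independent copy of $\bc$. Replacing $\bc,\bc'$ by their orthonormalization costs $o(1)$ in probability. After this, the value on the sphere $\|x\|=r$ is $\min_uf_r(u)$, where
\[
f_r(u)=r\sqrt{1+|u-v|_n^2}-r\ip\bg{u-v}+\ip bu+\frac\delta2|u|_n^2-\frac\epsilon2r^2 .
\]
The upper bound here is Cauchy--Schwarz. For the lower bound take $x=r(\sqrt{1-s^2}\,\bc+s\bc')$ with $0\le s\le1$, and use minimax in $(s,u)$.

The variable $\min_uf_r$ is $O(n^{-1/2})$-Lipschitz in $\bg$ and $O(1+|\bg|_n)$-Lipschitz in $r$. So it concentrates uniformly in $r\le R$. If $R'$ is large, the bound on $u$ is inactive when $|\bg|_n\le2\sqrt\alpha$. Dropping it changes the expectation by $o(1)$. The minimizer $u(\bg)$ is $r/\delta$-Lipschitz, so $(1+|u(\bg)-v|_n^2)^{1/2}$ has variance $O(1/n)$. This and Jensen's inequality allow us to move the expectation under the root. With $U=U(\bg)\ge0$ ranging over square integrable vectors, we obtain
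\[
\E_{A,\bc}H_b(\bc+A^Tv/n)=\sup_{r\ge0}\min_{U}\Big\{r\sqrt{1+\E|U-v|_n^2}+\E\ip{b-r\bg}U+\frac\delta2\E|U|_n^2-\frac\epsilon2r^2\Big\}+o(1).
\]
The bound $r\le R$ has been dropped, since the choice $U=0$ shows that large $r$ do not contribute.

Exchange $\sup_r$ and $\min_U$ by minimax, and minimize over $v$ as in (\ref{eq:onecost}). The best choice is $v=\E U$. It is allowed when $K'$ is large, since the optimal $U$ then has $\E|U|_n^2\le C$. Finally,
\[
r\sqrt{1+\E|U-\E U|_n^2}=\max\{\zeta+\E\ip YU\ |\ (\zeta,r,Y)\text{ admissible}\}.
\]
Use minimax once more and minimize over $U\ge0$ pointwise. The result is (\ref{eq:Thetareg}).
\end{proof}

\step{3) Removing the regularization:} We need a weak restricted isometry property that holds at any exponential rate. Using such a property to repair violated constraints is in the spirit of \cite{BOT,AVZ}.

\begin{lemma}[Submatrices]\label{lem:rip}
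For $L>0$ and $0<\sigma<\min(\frac12,\alpha-1)$ there is $\nu>0$ such that the following holds with probability at least $1-e^{-Ln}$. We have $\|A\|\le\sqrt n/\nu$. Every submatrix formed by $\lfloor n/2\rfloor$ rows, or by $\lceil(1+\sigma)n\rceil$ rows, has least singular value at least $\nu\sqrt n$. On this event,
\begin{equation}\label{eq:rip}
|u|_n\le C\big(\|A^Tu/n\|+\ip\ba u\big)\qquad\text{for all }u\in\R^m_+ .
\end{equation}
\end{lemma}

\begin{proof}
Choose $C_L$ with $\PP(\|A\|>C_L\sqrt n)\le e^{-2Ln}$. After transposing if necessary, each submatrix has size $k'\times k$, with $k'\ge n$ and $k'-k\ge\sigma n$. Suppose that $\|A\|\le C_L\sqrt n$ and that the least singular value is below $\nu\sqrt n$. Then some point of a $\nu$-net of the sphere, of size at most $(3/\nu)^k$, has an image of norm at most $(1+C_L)\nu\sqrt n$. For each point this has probability at most $(C\nu)^{k'}$. The sum over all points and submatrices is at most $C^n\nu^{\sigma n}$. Take $\nu$ small.

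For (\ref{eq:rip}), let $u'$ retain the $\lfloor n/2\rfloor$ largest entries of $u$. Then $\|u-u'\|\le2\|u\|_1/\sqrt n$ and $\nu\sqrt n\|u'\|\le\|A^Tu\|+\|A\|\,\|u-u'\|$. Finally $\|u\|_1\le n\ip\ba u/a_-$.
\end{proof}

\begin{theorem}[TAP formula for the mean width]\label{thm:tap}
Assume (A1), (A2) and $\alpha>1$. Let $\hat w=\sup_{x\in\cP}\Theta(\ba-Ax)$, with $\Theta$ as in (\ref{eq:Theta}). For all $K,\eta>0$,
\[
\lim_{n\to\infty}\frac1n\log\PP\big(|\min(w,K)-\min(\hat w,K)|>\eta\big)=-\infty .
\]
\end{theorem}

\begin{proof}
Fix $L$, and assume $\eta<1$. We choose $r_1,\sigma,\nu,R,\epsilon,\delta$ in this order. We work on the event of Lemma \ref{lem:rip} and on that of Lemma \ref{lem:conc}. The latter is taken with error $\eta/4$, on a ball containing all vectors $\ba-Ax$ with $\|x\|\le\max(R,1/\epsilon)$. Constants $C$ below do not depend on $\epsilon$ or $\delta$.

\emph{A long polyhedron has large $\hat w$.} By convexity, $1-D(\beta)\ge(1-D(1))\beta$ on $[0,1]$. So we can choose $r_1$ with $r_1^2(1-D(a_-/(2r_1)))\ge(K+1)^2+2$. Take $\sigma\le r_1^{-2}$ and $\nu$ as in Lemma \ref{lem:rip}. Choose $R>2a_+/\nu$ with $2\alpha r_1^2D(\nu R/(4r_1))\le1$.

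Suppose that $Re\in\cP$ for a unit vector $e$, and let $b=\ba-A(Re/2)\ge\ba/2$. By Lemma \ref{lem:rip}, at most $(1+\sigma)n$ entries of $Ae$ lie in $[-\nu/2,\nu/2]$. By feasibility the others are below $-\nu/2$, and for these $b_i\ge\nu R/4$. Therefore
\begin{equation}\label{eq:long}
\Theta(b)^2\ge r_1^2\Big(1-(1+\sigma)D\Big(\frac{a_-}{2r_1}\Big)-2\alpha D\Big(\frac{\nu R}{4r_1}\Big)\Big)\ge(K+1)^2 .
\end{equation}

\emph{Lower bound on $w$.} Suppose that $w\le K$. By linear programming duality, for each $\bc$ there is $u\ge0$ with $A^Tu/n=\bc$ and $\ip\ba u=h(\bc)$. Insert it in (\ref{eq:H}). By (\ref{eq:rip}) and (\ref{eq:second}), $\E_\bc H_\ba\le w+C\delta$. Now let $x\in\cP$ with $\|x\|\le R$. By (\ref{eq:split}), Lemma \ref{lem:conc} and (\ref{eq:Thetalow}), we have $\E_\bc H_\ba\ge\Theta(\ba-Ax)-C\epsilon-\eta/4$. For small $\epsilon$ and $\delta$ we conclude that
\begin{equation}\label{eq:wlow}
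w\le K\quad\Longrightarrow\quad w\ge\Theta(\ba-Ax)-\eta\quad\text{for all }x\in\cP\text{ with }\|x\|\le R .
\end{equation}
If $\cP$ is not contained in the ball of radius $R$, then (\ref{eq:long}) and (\ref{eq:wlow}) show that both $\hat w$ and $w$ exceed $K$, and we are done. Otherwise (\ref{eq:wlow}) gives $\min(w,K)\ge\min(\hat w,K)-\eta$.

\emph{Upper bound on $w$.} We may now assume that $\cP$ lies in that ball. Then $w\le R$ and $w\le\E_\bc H_\ba+\epsilon R^2/2+o(1)$. Since $H_\ba\ge0$ and $T_A\le1/(2\epsilon)$, the maximizer $x$ in (\ref{eq:split}) has $\|x\|\le1/\epsilon$. Put $b=\ba-Ax$. For small $\epsilon$, Lemma \ref{lem:conc} gives an admissible triple with
\[
\zeta-\frac\epsilon2r^2-\frac1{2\delta}\E|S|_n^2\ge w-\frac\eta2,\qquad S=(r\bg-Y-b)_+ .
\]
As $\zeta\le r$, we get $r\le C_\epsilon$ and $\E|S|_n^2\le C_\epsilon\delta$, with $C_\epsilon$ independent of $\delta$. Let $s=\E S$ and $Y'=Y+S-s$. Then $Y'$ is centered and $r\bg-Y'\le b+s$. By (\ref{eq:Theta2}), $b+s\ge0$ and $\Theta(b+s)^2\ge\zeta^2-C_\epsilon\sqrt\delta$.

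It remains to remove $s$. Let $\gamma=C|s|_n$, with $C$ from (\ref{eq:rip}). Every $u\ge0$ with $A^Tu=0$ satisfies $\ip su\le\gamma\ip\ba u$. By Farkas' lemma there is $y$ with $Ay\le\gamma\ba-s$. For $x'=(x+y)/(1+\gamma)$ we then have
\[
0\le b+s\le(1+\gamma)(\ba-Ax').
\]
So $x'\in\cP$ and $\Theta(b+s)\le(1+\gamma)\hat w$. For small $\delta$ this gives $\hat w\ge w-\eta$. Since $L$ was arbitrary, the theorem follows.
\end{proof}

\step{4) Computing the tails:} Theorem \ref{thm:tap} turns the mean width into another hitting problem. Fix $z>z_0$. For $0\le\tau z\le\rho$ and $b\in\R^m_+$, set
\[
\Gamma(\rho,\tau,b)=\frac\rho n\sum_{i=1}^mD(b_i/\rho)+\frac{\tau^2z^2}\rho-\rho,\qquad
\cC^w_z=\{\tau\ba-b\ |\ \Gamma(\rho,\tau,b)\le0\}.
\]
The terms $\rho D(\cdot/\rho)$ and $\tau^2/\rho$ are taken to be $0$ at $\rho=0$. Then $\Gamma$ is continuous, convex and positively homogeneous. So $\cC^w_z$ is a convex cone containing $-\R^m_+$. For $\mu\ge0$ define
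\begin{align}
\phi_{\rho,\mu}(y)&=\min_{\beta\ge0}\big\{(y+\beta)^2+\mu\rho D(\beta/\rho)\big\},\nonumber\\
\Xi(\theta;\rho,\tau,\mu)&=\frac{\theta\mu}2\Big(\frac{\tau^2z^2}\rho-\rho\Big)+\alpha\,\E_a\log\E_G\exp\Big(\frac\theta2\phi_{\rho,\mu}(G-\tau a)\Big),\nonumber\\
\Lambda^w_z(\theta)&=\begin{cases}\sup_{0\le\tau z\le\rho}\ \inf_{\mu\ge0}\ \Xi,&\theta\le0,\\[2pt] \sup_{\mu\ge0}\ \inf_{0\le\tau z\le\rho}\ \Xi,&0\le\theta<1.\end{cases}\label{eq:Lw}
\end{align}

\begin{lemma}[The cone of the mean width]\label{lem:Lw}
Let $z>z_0$. Up to null sets,
\[
\{\hat w>z\}\subset\{\text{the range of }A\text{ hits }\cC^w_z\}\subset\{\hat w\ge z\}.
\]
The cones $\cC^w_z$ satisfy the hypotheses of Lemma \ref{lem:hit} with $\Lambda=\Lambda^w_z$. The exponents $I_\pm[\Lambda^w_z]$ are continuous in $z$.
\end{lemma}

\begin{proof}
\emph{Geometry.} Since $z>z_0$ and $\alpha>1$, we have $\frac1n\sum_iD(\tau a_i)+\tau^2z^2\ge1+c$ for all $\tau\in[0,1/z]$. The function $D$ is bounded and uniformly continuous. By homogeneity it follows that
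\begin{equation}\label{eq:sep}
\Gamma(\rho,\tau,b)\le0\quad\Longrightarrow\quad|\tau\ba-b|_n\ge c_0\rho,
\end{equation}
with $c_0>0$ locally uniform in $z$. In particular $\cC^w_z$ is closed.

Let $Q$ be the convex set of points of $\cC^w_z$ obtained with $\rho=1$. By (\ref{eq:sep}) there is $u_0$ with $|u_0|_n=1$ and $\ip{u_0}\cdot\le-c_0$ on $Q$. Since $Q-\R^m_+\subset Q$, we have $u_0\ge0$. All entries of points of $Q$ are at most $a_+/z$. So the polar cone contains a cube $u_0+[0,c]^m$, whose Gaussian measure is at least $e^{-Cn}$.

If $\hat w>z$, then $\Gamma(r,1,\ba-Ax)\le0$ for some $x\in\cP$ and $r\ge z$. So $Ax\in\cC^w_z$, and $Ax\ne0$ by (\ref{eq:sep}). Conversely, a hit gives an interior point $Ax$ by Lemma \ref{lem:cone}(i). The cone contains a point with $\tau>0$: take $\rho=1$, $\tau=1/(2z)$ and $b$ large. As in Lemma \ref{lem:cone}(ii), $Ax$ therefore has a representation with $\tau>0$. Rescaling to $\tau=1$ gives $x\in\cP$ and $\Theta(\ba-Ax)\ge z$.

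\emph{Exponential moments.} The quantity $\frac1n\dist^2(\bg,\cC^w_z)$ is the minimum of $|\bg-\tau\ba+b|_n^2$ subject to $\Gamma\le0$. The point $\rho=1$, $\tau=0$, $b=C\one$ has $\Gamma\le-\frac12$. By Lagrange duality the minimum is thus the saddle value of
\[
\frac1n\sum_{i=1}^m\phi_{\rho,\mu}(g_i-\tau a_i)+\mu\Big(\frac{\tau^2z^2}\rho-\rho\Big).
\]
Each term is convex in $(\rho,\tau)$ and concave in $\mu$. When $|\bg|_n\le K$, a saddle point has $\rho\le K/c_0$ by (\ref{eq:sep}). It has $\mu\le C(1+K^2)$, by comparison with the strictly feasible point.

Restrict to $\rho\le R_1$ and $\mu\le R_2$, for any $R_1,R_2$ above these bounds. The saddle value is unchanged on $\{|\bg|_n\le K\}$. With or without the restriction, it always lies in $[0,|\bg_+|_n^2]$. So for fixed $\theta<1$ both exponential moments are at least $2^{-m}$. For large $K$ the event $|\bg|_n>K$ contributes at most $4^{-m}$ to either. The two moments therefore have the same exponent.

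Since $y_+^2\le\phi_{\rho,\mu}(y)\le y_+^2+\mu\rho$, Lemma \ref{lem:laplace}(i) applies. We take $p=\mu$ if $\theta<0$ and $p=(\rho,\tau)$ if $\theta>0$. It gives (\ref{eq:Lw}) with restricted ranges, for all large $R_1,R_2$. Remove the inner restriction by Dini's argument, and then the outer one.

\emph{Continuity.} Let $z'>z$, so that $\cC^w_{z'}\subset\cC^w_z$. Replacing $\tau$ by $\tau z/z'$ moves a point $y\in\cC^w_z$ into $\cC^w_{z'}$. By (\ref{eq:sep}) it moves by at most $C(z'-z)\|y\|$. So the distances from $\bg$ to the two cones differ by at most $C(z'-z)\|\bg\|$. With the truncation above, this shows that $\Lambda^w_z(\theta)$ is continuous in $z$. The functions $s\mapsto\Lambda^w_z(1-e^{-2s})-s$ are convex, and they are coercive by (\ref{eq:coercive}). Hence their infima over half-lines are continuous in $z$ as well.
\end{proof}

\begin{theorem}[The two speeds of the mean width]\label{thm:width}
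Assume (A1), (A2) and $\alpha>1$, and let $z_0\in(0,z_*)$ be as in (\ref{eq:z0}).

(i) For every $z>z_0$, with $I_\pm$ as in (\ref{eq:I}) and $\Lambda^w_z$ as in (\ref{eq:Lw}),
\[
\lim_{n\to\infty}-\frac1n\log\PP(w\ge z)=I_+[\Lambda^w_z],\qquad
\lim_{n\to\infty}-\frac1n\log\PP(w<z)=I_-[\Lambda^w_z].
\]
Both limits are finite. The second is positive for $z<z_*$. If $\alpha>2$, the first is positive for $z>z_*$.

(ii) For every $0<z<z_0$ there are $c,C>0$ such that $e^{-Cn^2}\le\PP(w<z)\le e^{-cn^2}$ for all large $n$.
\end{theorem}

\begin{proof}
(i) Apply Theorem \ref{thm:tap} with $K=z+1$ and small $\eta$. Outside a superexponentially unlikely event, $\{w\ge z\}$ lies between the hitting events for $\cC^w_{z+2\eta}$ and $\cC^w_{z-2\eta}$. Lemmas \ref{lem:hit} and \ref{lem:Lw} give both limits as $\eta\to0$.

For positivity we compare with Theorem \ref{thm:obj}. If $w<z$, Markov's inequality gives $h<z+\eta$ on a fixed fraction of the sphere. If $z\le w<\infty$, then (\ref{eq:second}) and the Paley--Zygmund inequality give $h\ge z-\eta$ on a fixed fraction. If $w=\infty$, then $h=\infty$ on an open hemisphere. By rotation invariance, $\PP(w<z)\le C\PP(Z<z+\eta)$ and $\PP(w\ge z)\le C\PP(Z\ge z-\eta)$.

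(ii) \emph{Lower bound.} By (i), the set of matrices with $w<z_0+1$ and $\|A\|_F\le Cn$ has probability at least $e^{-Cn}$. Multiplying these matrices by $(z_0+1)/z$ makes $w<z$. This lowers the probability of the set by a factor of at most $e^{Cn^2}$.

\emph{Upper bound.} Lemma \ref{lem:rip} does not hold at speed $n^2$, so we remove the regularization differently. Let $\eta=(z_0-z)/4$. By (\ref{eq:Thetalow}), we can fix $\epsilon$ so that $\Theta_{\epsilon,\delta}(\ba)\ge z+2\eta$ for all $\delta$. We will choose a large integer $J$, and then small $\delta$ and $\sigma\le4^{-J}$. Constants $C$ do not depend on these three numbers. We discard two events of probability at most $e^{-cn^2}$.

First, by Lemma \ref{lem:conc} we may assume $T_A(\ba)\ge z+\eta$. Let $x=x(\bc)$ be as in Lemma \ref{lem:split}, with $b=\ba$. Since $x$ is centered, $T_A(\ba)=\E_\bc[\bc^Tx-\frac\epsilon2\|x\|^2-\frac1{2\delta}|(Ax-\ba)_+|_n^2]$. Hence
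\begin{equation}\label{eq:xgood}
\E_\bc\,\bc^Tx\ge z+\eta,\qquad\E_\bc|(Ax-\ba)_+|_n^2\le\delta/\epsilon .
\end{equation}

Second, choose $C_0\ge1$ with $\PP(\|A\|\le C_0\sqrt n)\ge\frac12$. By Gaussian concentration we may assume that $A$ is within Frobenius distance $\sigma n/2$ of a matrix of norm at most $C_0\sqrt n$. Let $E$ be the span of the right singular vectors of $A$ with singular values above $2C_0\sqrt n$. Let $\Pi$ be the orthogonal projection onto $E$. Then $\|A\Pi\|_F\le\sigma n$, and so $\dim E\le\sigma^2n$. By (\ref{eq:cov}),
\begin{equation}\label{eq:top}
\E_\bc|A\Pi x|_n^2\le\sigma^2/\epsilon^2 .
\end{equation}

Let $k_j=\lceil4^{-j}n\rceil$ for $j\ge1$. For a set $S$ of row indices, let $\Pi_S$ be the orthogonal projection onto the sum of $E$ and the span of those rows. Put
\[
X=\max_{J\le j\le2J}\ \max_{|S|=k_j}2^j\|\Pi_Sx\| .
\]
Here $\Pi_S$ has rank at most $2k_j$, so $\E_\bc\|\Pi_Sx\|\le C2^{-j}/\epsilon$ by (\ref{eq:cov}). Each $\|\Pi_Sx\|$ is $1/\epsilon$-Lipschitz in $\bc$, and there are at most $\exp(Cj4^{-j}n)$ sets $S$. So for each $j$ the inner maximum has mean at most $C\sqrt j/\epsilon$ and variance $o(1)$. Thus
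\begin{equation}\label{eq:X}
\E_\bc X^2\le CJ/\epsilon^2 .
\end{equation}

Suppose now that $w<z$. For given $\bc$, take $u\ge0$ with $A^Tu/n=\bc$ and $\ip\ba u=h=h(\bc)$. Let $s_j$ be the $k_j$-th largest entry of $u$. Let $u^{(j)}$ be $u$ with its $k_j$ largest entries set to zero. Grouping the entries by rank gives $|u^{(j)}|_n\le C\sum_{i\le j}2^{-i}s_i$. As in Stechkin's inequality,
\[
\sum_{j=1}^{2J}2^{-j}|u^{(j)}|_n\le C\sum_{i=1}^{2J}4^{-i}s_i\le C\|u\|_1/n\le Ch .
\]
So some $j\in[J,2J]$ has $|u^{(j)}|_n\le C2^jh/J$. Let $S$ index the $k_j$ removed entries. The vector $A(x-\Pi_Sx)$ vanishes on $S$. Therefore
\[
\bc^Tx=\bc^T\Pi_Sx+\ip{u^{(j)}}{Ax}-\ip{u^{(j)}}{A\Pi_Sx}.
\]
We have $\ip{u^{(j)}}{Ax}\le h+|u^{(j)}|_n|(Ax-\ba)_+|_n$. Since $\Pi\Pi_S=\Pi$, we also have $|A\Pi_Sx|_n\le|A\Pi x|_n+2C_0\|\Pi_Sx\|$. It follows that
\[
\bc^Tx\le h+2^{-J}\|\bc\|X+\frac CJhX+C4^Jh\big(|(Ax-\ba)_+|_n+|A\Pi x|_n\big).
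\]
Average over $\bc$. Cauchy--Schwarz, (\ref{eq:second}) and (\ref{eq:xgood})--(\ref{eq:X}) give
\[
\eta\le\frac C{\epsilon\sqrt J}+C4^J\Big(\sqrt{\delta/\epsilon}+\sigma/\epsilon\Big).
\]
This is false when $J$ is large and $\delta,\sigma$ are then taken small. So $w\ge z$ outside the two discarded events.
\end{proof}

\subsection{Numerical results}

For $\ba=\one$ both thresholds have closed forms. Let $m_k=\E(G-t)_+^k$, so that $m_1=\varphi(t)-t\Phi(-t)$ and $m_2+tm_1=\Phi(-t)$. By (\ref{eq:zstar}), (\ref{eq:D}) and (\ref{eq:z0}),
\[
z_*^2=\sup_{t>0}\frac{1-\alpha m_2}{t^2},\qquad z_0^2=\sup_{t\in\R}\frac{1-\alpha(m_2-m_1^2)}{(t+m_1)^2}.
\]
The derivative of each ratio has the sign of $\alpha\Phi(-t)-1$. So, with $t=\Phi^{-1}(1-1/\alpha)$,
\begin{equation}\label{eq:closed}
z_0^2=\frac{\alpha m_1}{t+m_1}\quad(\alpha>1),\qquad
z_*^2=\frac{\alpha m_1}t\quad\text{and}\quad\frac1{z_0^2}=\frac1{z_*^2}+\frac1\alpha\quad(\alpha>2).
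\end{equation}
Table \ref{tab} evaluates these formulas. The value of $z_*$ at $\alpha=20$ agrees with the one tabulated in \cite{Sto24}. At that ratio, a mean width one percent below its typical value already has probability at most $e^{-cn^2}$. By contrast, a single objective falls below any fixed positive level with probability at least $e^{-Cn}$.

\begin{table}[h]
\centering
\caption{Typical value $z_*$ and threshold $z_0$ of half the mean width for $\ba=\one$, from (\ref{eq:closed})}\label{tab}
\medskip
\begin{tabular}{||c||c|c|c|c|c||}\hline\hline
$\alpha$ & $2$ & $3$ & $4$ & $10$ & $20$\\ \hline\hline
$z_*$ & $\infty$ & $1.2379$ & $0.9405$ & $0.6078$ & $0.5040$\\ \hline
$z_0$ & $1.4142$ & $1.0071$ & $0.8511$ & $0.5969$ & $0.5009$\\ \hline\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have strengthened the concentration theorem of \cite{Sto24} to exact tail exponents, both for the objective and for the mean width. The two quantities have the same typical value but different rare events. The mean width splits into a centered problem, which concentrates at speed $n^2$, and an optimization over a single point of the polyhedron, which deviates at speed $n$. The origin is always available in the second optimization, and its value is the threshold $z_0$.

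Some questions remain open. We have not found the constant in front of $n^2$ below $z_0$. We have not treated the boundary cases $z=z_0$ and $\alpha=1$, or the levels $z\le0$, which matter only when $\ba$ has nonpositive entries. The proofs use Gaussianity throughout, and we make no claim about exponents for other distributions.

\end{document}
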